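# Worst case analysis of randomized adaptive set covering heuristics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ho showed that ranking columns by a fixed function of their cost and their number of uncovered rows cannot improve on the greedy bound $H(d)$. We let the ranking depend on the whole column, on all columns selected earlier, and on random bits. The best ranked column that covers a new row is selected irrevocably. Every such heuristic has expected ratio at least $H(d)-C$ on some unit cost instance with column sums at most $d$, where $C$ is an absolute constant. For unit costs and $d\ge2$, the best bound in this class is $H(d)-\Theta(1)$.

*Key words:* Set Covering, Randomized Heuristics, Priority Algorithms, Worst Case Analysis.

## 1. Introduction

The Set Covering problem is

$$\min\{cx \mid Ax\ge e,\ x \text{ binary}\},$$

where $A$ is an $m\times n$ zero-one matrix, $e$ is a vector of ones and $c>0$. Let $M=\{1,\dots,m\}$, and identify column $j$ with the set $M_j\subseteq M$ of rows that it covers. We assume that a cover exists and that $1\le |M_j|\le d$ for all $j$. Write $Z_{\rm heu}$ and $Z_{\rm opt}$ for the heuristic and optimal values. The worst case bound of a randomized heuristic is the supremum of $\mathbf E Z_{\rm heu}/Z_{\rm opt}$ over these instances.

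The greedy heuristic has the bound $H(d)=\sum_{i=1}^d 1/i$, by Johnson [11] and Lovász [13] for unit costs and by Chvátal [5] in general. Ho [10] proved that no other function of a column's cost and number of uncovered rows does better.

Later lower bounds are of two kinds. In the priority model of Borodin, Nielsen and Rackoff [4], Angelopoulos and Borodin [2] showed that deterministic adaptive rankings cannot beat the unit cost greedy ratio $\ln m-\ln\ln m+\Theta(1)$ of Slavík [16]. Their adversary builds the instance in response to the algorithm, so the argument does not extend to random rankings. Randomized priority algorithms were studied in [1] for facility location and scheduling. For general polynomial time algorithms, Trevisan [17], building on Feige [7], obtained the lower bound $\ln d-O(\ln\ln d)$ unless P = NP. On the algorithmic side, $H(d)$ can be lowered by a constant for unit costs [6], and by amounts tending to zero with $d$ for general costs [8, 9].

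We extend Ho's theorem, up to an additive constant, to rankings that are both adaptive and randomized (Theorem 1). No limit is placed on computation or memory. We know of no earlier lower bound for this class that stays within a constant of $H(d)$. No constant is lost for deterministic rankings (Theorem 2), but a loss is unavoidable for random ones on unit cost instances (Theorem 3). The lower bound also holds for the best of exponentially many heuristics run separately (Theorem 4).

## 2. Algorithm A

The heuristic is given $m$ and $d$. Let $R_r$ be the set of rows still uncovered before the $r$th selection.

*Step 0.* Set $R_1=M$ and $r=1$.

*Step 1.* If $R_r=\emptyset$, go to Step 2. Otherwise choose a function $f_r(c,S)$ of a cost $c$ and a set $S\subseteq M$. The choice may depend in any way on random bits and on the costs and row sets of the columns already selected. Among the columns that meet $R_r$, select a column $j$ minimizing $f_r(c_j,M_j)$. Set $R_{r+1}=R_r\setminus M_j$, increase $r$ by one, and repeat Step 1.

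*Step 2.* Output all selected columns.

Ties are broken by an order on the pairs $(c,S)$, which we regard as part of $f_r$. Ho's Algorithm I, with ties broken in this way, is the case $f_r(c,S)=f(c,|S\cap R_r|)$. Algorithm A also allows perturbed costs, random or adaptively updated row weights, and the choice of a random row to be covered next. It allows rankings that use the overlap of a column with each earlier selection. In the terms of [4], it is a randomized adaptive priority algorithm that selects every column it examines.

For unit costs it is convenient to fix the random bits and view the heuristic as asking questions. In Step 1 it goes through the sets of at most $d$ rows that meet $R_r$, in order of increasing score, skipping those already refused. For each one it asks "is $S$ a column?", until the answer is yes. Thus a no is free, and a yes costs one.

A *strategy* is any finite decision tree of such questions, about nonempty sets of at most $d$ rows, that never repeats a question and whose accepted sets form a cover on every instance.

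**Theorem 1.** *There is an absolute constant $C$ with the following property. For every $d\ge1$ and every heuristic in Algorithm A, there is a unit cost instance with column sums at most $d$ on which*

$$\mathbf E Z_{\rm heu}\ \ge\ (H(d)-C)\,Z_{\rm opt}.$$

The idea is to hide a cover of $K$ columns behind about $K\ln d$ random sets, each distributed like a hidden column. Each random set generates a family of columns, obtained by deleting rows and adding a limited number of others. Earlier sets permit more additions, which forces a strategy to meet the families in order.

The permitted additions must become fewer as rows get covered, or old families would finish the cover cheaply. We arrange this through constraints that the strategy almost never sees violated, a device in the spirit of the hidden partitions of Karp, Upfal and Wigderson [12]. Finally, the instance splits repeatedly into smaller blocks, which makes the losses summable.

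**Proof.** By averaging [18], it suffices to give one distribution on instances that is hard for every strategy.

Put $\ell_h=16^h$ and $K_h=\ell_h^2$, and let $h_0$ be a sufficiently large absolute constant. All numerical estimates below hold once $h_0$ is large, independently of $d$, and all constants in $O(\cdot)$ are absolute. We take $C=\ell_{h_0-1}+5$. We may assume $\ln(d/2)>\ell_{h_0-1}$, since otherwise there is nothing to prove.

### Part 1. The instance

Define numbers $\lambda_p$ for *positions* $p=0,1,\dots$, starting with $\lambda_0=d/2$. Position $p$ has *level* $h=h(p)$ if $\ell_{h-1}<\ln\lambda_p\le\ell_h$, and then

$$\lambda_{p+1}=(1-1/K_h)\lambda_p .$$

Continue through level $h_0-1$. Let $0,\dots,t-1$ be the positions of level at least $h_0$.

A step in level $h$ lowers $\ln\lambda_p$ by an amount between $1/K_h$ and $1/K_h+1/K_h^2$. So level $h$ has at most $\ell_h^3$ positions, and $t-p\le2\ell_{h(p)}^3$. Similarly, at most $256i^2+1$ positions have $\ln\lambda_k\in(i-1,i]$. Summing over $i$ gives, for $p<t$ of level $h$,

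$$\sum_{k\le p}\lambda_k^{-1/4}=O(\ell_h^2\lambda_p^{-1/4})\le \frac{\lambda_p^{-1/5}}{2\ell_h}. \tag{1}$$

Let $K=K_{h(0)}\le256\ln^2d$ and $m=dK/2$. Give each row a uniform *label* in $\{1,\dots,K\}$. At each position $p$, *mark* each row with probability $1/K_{h(p)}$. All these choices are independent. Let $U_p$ be the set of rows with no mark at positions before $p$.

The rows with a given label form a *planted set*. For $h_0-1\le h\le h(0)$, divide the labels into consecutive intervals of length $K_h$. The rows with labels in one interval form a *block* of level $h$. Blocks are indexed by their intervals, and so form a tree in which each internal node has 256 children. For a block $V$ of level $h$, the size $|V\cap U_k|$ is binomial with mean $K_h\lambda_k$. Write $U(V)=V\cap U_p$, where $p$ is the first position of level $h$.

For $h_0\le h\le h(0)$, let $q_h$ be the first position with $\ln\lambda_{q_h}\le\ell_{h-1}/8$. Let $z_h$ be the first with $\ln\lambda_{z_h}\le\ell_{h-1}/10$. Both have level $h-1$. Put

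$$a_h(k)=\lambda_k^{9/10}e^{-\ell_{h-1}/10}.$$

For $p$ of level $h$, the definitions give

$$\lambda_p^{4/5}\le a_h(p)\le\lambda_p^{9/10},\qquad (t-p)\lambda_p^{3/4}\le a_h(p+1), \tag{2}$$

$$\tfrac12e^{\ell_{h-1}/80}\le a_h(q_h)\le e^{\ell_{h-1}/80}. \tag{3}$$

A *base* is a pair $(V,p)$, where $p<t$ and $V$ is a block of level $h=h(p)$. Let $B(V,p)$ be the set of rows of $V$ marked at $p$. The family $D(V,p)$ consists of the nonempty sets $S\subseteq V$ with $|S|\le d$ that satisfy

$$|(S\setminus B(V,p))\cap U_k|\le(t-p)\lambda_k^{3/4}\quad\text{for }0\le k\le p, \tag{4}$$

$$|S\cap W\cap U_k|\le a_h(k)\quad\text{for }p<k\le q_h\text{ and all blocks }W\text{ of level }h(k), \tag{5}$$

$$S\cap U_{z_h}=\emptyset. \tag{6}$$

The columns are the members of these families, together with all nonempty subsets of planted sets with at most $d$ rows. Each has cost one. Every singleton is a column, so a cover exists.

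We will use two counts. Since $\sum 1/K_{h(p)}\le\ell_h$ over the positions $p<t$ of level at most $h$, a block of level $h$ and its descendants have at most $\ell_h^3$ bases in all. Also, $\sum_{p<t}1/K_{h(p)}^2\le\sum_{h\ge h_0}1/\ell_h\le1$. Hence the total number $n_0=K\sum_{p<t}1/K_{h(p)}$ of bases satisfies

$$K\big(\ln(d/2)-\ell_{h_0-1}-1\big)\le n_0\le K\ln d. \tag{7}$$

### Part 2. Two estimates

The first estimate shows that a set chosen without knowledge of the later marks is likely to satisfy (5) and (6).

**Claim 1.** *Let $p\le q_g$ have level $g$ or $g-1$, and let $T$ be a fixed set of at most $a_g(p)$ rows. Let $T_k$ consist of the rows of $T$ with no mark at positions $p,\dots,k-1$.*

*(i) For $p<k\le q_g$, we have $\Pr(|T_k|>a_g(k))\le\exp(-a_g(k)/(200K_g^2))$.*

*(ii) With probability at least $1-e^{-\ell_g/1600}$, none of the events in (i) occurs and $T_{z_g}=\emptyset$.*

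*Proof.* The size $|T_k|$ is binomial with mean at most

$$a_g(p)\frac{\lambda_k}{\lambda_p}=a_g(k)\Big(\frac{\lambda_k}{\lambda_p}\Big)^{1/10}\le\Big(1-\frac1{10K_g}\Big)a_g(k).$$

A binomial variable with mean at most $(1-\delta)a$ exceeds $a$ with probability at most $e^{-\delta^2a/2}$. This proves (i).

With $y=\ell_g/16$, we have

$$\mathbf E|T_{z_g}|\le\lambda_p^{-1/10}e^{-y/10}\lambda_{z_g}\le\lambda_{q_g}^{-1/10}\le2e^{-y/80}.$$

By (3), the failure probability in (ii) is therefore at most

$$2\ell_g^3\exp\big(-e^{y/80}/(400K_g^2)\big)+2e^{-y/80}\le e^{-y/100}.\qquad\square$$

The second estimate shows that an earlier family is likely to be met before a later one. Fix a base $(V,p)$ of level $h$ and the sets $V\cap U_k$ for $k\le p$. For $B\subseteq V$, let $E(B,s)$ be the family of sets $S\subseteq V$ with

$$|(S\setminus B)\cap U_k|\le s\lambda_k^{3/4}\quad\text{for all }k\le p.$$

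**Claim 2.** *Suppose $|V\cap U_k|\le2K_h\lambda_k$ for all $k\le p$. Let $s\ge1$, and let $S_1,S_2,\dots$ be a fixed finite sequence of sets. Let each of $B$ and $B'$ contain the rows of $V$ independently with probability $1/K_h$. Consider the event that, for some $i$, the set $S_i$ lies in $E(B',s-1)$ while none of $S_1,\dots,S_i$ lies in $E(B,s)$. Its probability is at most $2\exp(-\lambda_p^{2/5}/2)$.*

*Proof.* Let $\mu$ be the common law of $B$ and $B'$. Consider the weighted Hamming distance

$$\rho(X,Y)=\sum_{k\le p}\lambda_k^{-3/4}|(X\triangle Y)\cap U_k|$$

on subsets of $V$. By (1), the Euclidean norm $\gamma$ of its vector of row weights satisfies

$$\gamma\le\sum_{k\le p}\lambda_k^{-3/4}\sqrt{2K_h\lambda_k}\le\lambda_p^{-1/5}.$$

Let $\mathcal X_i$ be the collection of $X$ for which $E(X,s-1)$ contains one of $S_1,\dots,S_i$. Let $\mathcal Y_i$ be the collection of $Y$ for which $E(Y,s)$ contains none of them. If $\rho(X,Y)\le1$, then $E(X,s-1)\subseteq E(Y,s)$. So the two collections are at distance more than one.

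By McDiarmid's inequality [14], a function that is 1-Lipschitz for $\rho$ deviates from its mean by at least $u$, in a given direction, with probability at most $\exp(-2u^2/\gamma^2)$. If $\mathcal X_i$ is nonempty, apply this to the distance from $\mathcal X_i$, whose mean we call $v$. Since $v^2+\max(1-v,0)^2\ge1/2$, we obtain

$$\mu(\mathcal X_i)\mu(\mathcal Y_i)\le\eta^2,\qquad\text{where }\eta=\exp(-1/(2\gamma^2)).$$

The $\mathcal X_i$ increase and the $\mathcal Y_i$ decrease. If $\mu(\mathcal X_i)<\eta$ for all $i$, we are done. Otherwise take the first $i$ with $\mu(\mathcal X_i)\ge\eta$. The event in the claim implies $B'\in\mathcal X_{i-1}$ or $B\in\mathcal Y_i$, and each of these has probability at most $\eta$. $\square$

### Part 3. Following one path of blocks

Fix a strategy. If a column belongs to some family $D(V,p)$, its *origin* is the base of smallest position whose family contains it. This base is unique, since blocks of one level are disjoint. We use the following terms for the run of the strategy.

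- A base is *opened* when a column with that origin is first selected. Further selected columns with that origin are *repeats*.
- A block $V$ of level $h\ge h_0$ is *expensive* if more than $256\ell_h^3$ repeats meet $U(V)$.
- A block is *bad* if one of its bases is never opened, although neither the block nor any of its ancestors is expensive.

**Claim 3.** *A given block $V^*$ of level $h^*\ge h_0$ is bad with probability at most $2e^{-\ell_{h^*}/2000}$.*

*Proof.* Let $p^*$ be the last position of level $h^*$. For $p\le p^*$, let $V_p$ be the block of level $h(p)$ on the path from the root to $V^*$. Call the bases $(V_p,p)$ *path bases*.

Let $\mathcal G_p$ record the set $V_p$, all labels and marks of rows outside $V_p$, and all marks at positions before $p$. This information increases with $p$. Given $\mathcal G_p$, the labels in $V_p$ are independent and uniform in its interval, and the remaining marks in $V_p$ keep their original independent laws.

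We simulate the run in stages $p=0,\dots,p^*$. In stage $p$, the family of each path base $(V_b,b)$ with $b\le p$ is *relaxed* as follows, where $g=h(b)$:

- condition (5) is dropped when $k>p$ and $W$ is $V_p$ or a descendant of it;
- if $p<q_g$, condition (6) is dropped for the rows of $V_p$.

For $b=p$ only (4) remains, so membership means $S\in E(B(V_p,p),t-p)$. A question $S$ is answered by the first rule that applies.

1. If $S$ is in the relaxed family of a path base with $b<p$, answer yes. This is an *old* answer.
2. If $S$ is in the relaxed family of $(V_p,p)$, answer yes and end the stage. This is a *new* answer.
3. If $S$ lies in a planted set outside $V_p$, or in the family of a base whose block is incomparable with $V_p$ in the tree, answer yes.
4. Otherwise answer no.

The simulation ends when stage $p^*$ ends or the strategy stops. It also ends as soon as more than $256\ell_h^3$ old answers given during one level $h$ meet $U(V_p)$.

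An *error* is one of the following:

- an old answer for a set outside the true families of all earlier path bases;
- a new answer for a set outside $D(V_p,p)$;
- a no for a column.

Rule 3 is always correct, and whether it accepts $S$ is determined by $\mathcal G_p$.

Fix a level $h$ on the path, and write $\ell=\ell_h$ and $V=V_p$ for its positions $p$. Call $p$ *regular* if $|V\cap U_k|\le2K_h\lambda_k$ for all $k\le p$, and $|V\cap U_p|\ge K_h\lambda_p/2$. Regularity is determined by $\mathcal G_p$. By Chernoff's bounds and (1), it fails with probability at most

$$2\sum_{k\le p}e^{-K_h\lambda_k/8}\le\lambda_p^{-1/5}\le e^{-\ell/80}.$$

If $h$ is not the top level, put $q=q_{h+1}$ and $z=z_{h+1}$, and call the positions $q\le p<z$ the *window*. Outside the window, rule 1 is determined by $\mathcal G_p$. Inside it, rule 1 also uses $V\cap U_z$, through condition (6) for the bases of level $h+1$. This set is determined by $\mathcal G_z$. We bound the probability of an error at regular positions in two cases.

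*Case 1. The position $p$ is outside the window.*

The history before stage $p$ is determined by $\mathcal G_p$. Condition on $\mathcal G_p$, with $p$ regular. Consider the continuation of the simulation in which rule 2 is omitted from stage $p$. This continuation is now fixed, and the actual stage follows it until the first new answer. Let $S_1,S_2,\dots$ be the questions that the continuation answers no.

A wrongly refused set lies either in a planted set $B'$ within $V$, or in a family $D(W,k)$ with $k>p$ and $W$ equal to $V$ or below it. In the second case put $B'=B(W,k)$. There are at most $2\ell^3$ choices of $B'$. In either case, the refused set belongs to $E(B',t-p-1)$.

Each such $B'$ contains the rows of $V$ independently with probability $1/K_h$. For $B(W,k)$, this probability arises as $(K_{h(k)}/K_h)(1/K_{h(k)})$. Claim 2, with $B=B(V,p)$, therefore bounds the probability of a wrong no by

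$$4\ell^3\exp(-\lambda_p^{2/5}/2). \tag{8}$$

An old answer can violate a dropped condition only if it meets $U(V)$. The continuation has $O(\ell^3)$ such answers. For each of them fix an accepting relaxed family, of level $g$ say. If any condition was dropped, then $g\in\{h,h+1\}$ and $p<q_g$. The retained condition (5) with $k=p$ shows that $T=S\cap V\cap U_p$ has at most $a_g(p)$ rows. By Claim 1, the answer is an error with probability at most $e^{-\ell/1600}$.

For the new answer, condition also on the marks at $p$. Its set $S$ is then fixed. By (4) and (2), the set $T=S\cap U_{p+1}$ has at most $a_h(p+1)$ rows. Claim 1 at position $p+1$ gives the same bound.

The total error probability at $p$ is thus $O(\ell^3e^{-\ell/1600})$.

*Case 2. The positions in the window.*

Here the strategy can learn something about later marks. We show that it learns too little to matter. Condition on $\mathcal G_q$, which determines the history before the window, and assume that $q$ is regular.

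Let $\Gamma$ be the union of the sets $S\cap V\cap U_q$ over all questions in the window that belong to the family of a path base of level $h+1$. These families are not relaxed in the window. By (6), $\Gamma\cap U_z=\emptyset$. By (3), (5) and the stopping rule,

$$|\Gamma|\le(256\ell^3+1)e^{\ell/80}.$$

Since $|V\cap U_q|\le2\ell^2e^{\ell/8}$, there are at most $\exp(e^{\ell/70})$ subsets $\Gamma'$ of $V\cap U_q$ obeying this size bound.

For each such $\Gamma'$, modify the simulation in the window. For bases of level $h+1$, replace the test $S\cap V\cap U_z=\emptyset$ by the test $S\cap V\cap U_q\subseteq\Gamma'$. For $\Gamma'=\Gamma$ this changes no answer. Indeed, a question in one of these families passes the new test by the definition of $\Gamma$, while a question meeting $V\cap U_z$ fails it.

Call either of the following a *fault* at a regular position $p$ of the window:

- a no for a set in $E(B',t-p-1)$, with $B'$ as in Case 1;
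- a yes for a set $S$ in the relaxed family of a path base of level $h$, with $|S\cap U_k|>a_h(k)$ for some $p<k\le z$.

For fixed $\Gamma'$, both rule 1 and the history before stage $p$ of the modified simulation are determined by $\mathcal G_p$. So the argument of Case 1 applies, using (8) and Claim 1(i). We have $\lambda_z\ge e^{\ell/10}/2$, and $a_h(k)\ge\lambda_z^{4/5}$ for $q\le k\le z$. The probability of a fault in this modified simulation is at most

$$O(\ell^9)\Big[\exp(-\lambda_z^{2/5}/2)+\exp\big(-\lambda_z^{4/5}/(200K_h^2)\big)\Big]\le\exp(-e^{\ell/30}).$$

A union bound over $\Gamma'$ shows that the original simulation has a fault with probability at most $\exp(e^{\ell/70}-e^{\ell/30})$.

Suppose that the positions of the window are regular and there is no fault. An error in the window can then only come from a set accepted by a relaxed family of level $h$ that violates (5) with $k>z$, or violates (6). All answers in the window, and the occurrence of faults of the second kind, are determined by $\mathcal G_z$. Only $O(\ell^3)$ of the sets in question meet $U(V)$. In the absence of faults of the second kind, each has $|S\cap U_z|\le a_h(z)$. Conditioning on $\mathcal G_z$ and applying Claim 1(ii) at $z$ bounds the remaining error probability by $O(\ell^3e^{-\ell/1600})$. This ends Case 2.

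Level $h$ has at most $\ell^3$ positions. So it contains an irregular position or an error with probability at most $e^{-\ell/2000}$. The sum of these bounds over $h\ge h^*$ is at most $2e^{-\ell_{h^*}/2000}$. It remains to show that $V^*$ is not bad when all positions are regular and there is no error.

In that case the simulation is an initial part of the true run. The new answer in stage $p$ opens $(V_p,p)$, and every old answer is a repeat. If stage $p^*$ is completed, all bases of $V^*$ are opened. If the limit on old answers is exceeded, then $V^*$ or one of its ancestors is expensive.

The last possibility is that the strategy stops during some stage $p$, of level $h$. Its selections must then cover $V_p\cap U_p$. Sets accepted by rule 3 miss this set. By (6), so do members of families of level $h+2$ or higher. Hence the selections that meet it are old or new answers given during levels $h$ and $h+1$. By the stopping rule, there are $O(\ell_h^3)$ of them.

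Each of them contains at most $\lambda_p^{9/10}$ rows of $V_p\cap U_p$. This follows from (5) with $k=p$, except for a family of level $h+1$ with $p>q_{h+1}$, where it follows from (3) and (5) with $k=q_{h+1}$. But

$$O(\ell_h^3)\lambda_p^{9/10}<K_h\lambda_p/2\le|V_p\cap U_p|,$$

a contradiction. $\square$

### Part 4. The cost

Consider a repeat with origin $(W,k)$. It is a subset of $W$. By (6), it misses $U(V)$ whenever $V$ is two or more levels below $W$. So it can meet $U(V)$ only if $V$ is $W$, an ancestor of $W$, or a child of $W$.

The maximal expensive blocks are pairwise incomparable, so each repeat is counted by at most 256 of them. The number of repeats is therefore at least the sum of $\ell_h^3$ over these blocks, where $h$ is the level of the block. This is at least the number of bases in expensive blocks and their descendants.

Every other base is opened or belongs to a bad block. Since $Z_{\rm heu}$ is at least the number of opened bases plus the number of repeats,

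$$Z_{\rm heu}\ge n_0-\#\{\text{bases in bad blocks}\}.$$

Level $h$ has at most $K\ell_h$ bases. By Claim 3, the last term has expectation at most

$$K\sum_{h\ge h_0}2\ell_he^{-\ell_h/2000}\le K.$$

Put $Y=\min(Z_{\rm heu},K\ln d)$. By (7),

$$\mathbf EY\ge K(\ln d-\ell_{h_0-1}-3).$$

Let $\Omega$ be the event that all planted sets have at most $d$ rows. On $\Omega$ we have $Z_{\rm opt}\le K$. Its complement has probability at most $Ke^{-d/6}\le1/\ln d$, so conditioning on $\Omega$ lowers $\mathbf EY$ by at most $K$. As $H(d)\le1+\ln d$, every strategy satisfies

$$\mathbf E[Y\mid\Omega]\ge K(H(d)-C). \tag{9}$$

The distribution conditioned on $\Omega$ proves the theorem. $\blacksquare$

The next two theorems account for the constant. The first adapts the adversary method of Angelopoulos and Borodin [2] to bounded column sums. We include it for comparison with Theorem 3.

**Theorem 2.** *No deterministic heuristic in Algorithm A has a worst case bound below $H(d)$, for any $d\ge1$, even for unit costs.*

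**Proof.** Let $K$ be any positive integer and $m=dK$. When $R$ is the set of uncovered rows, answer yes to $S$ exactly if $|S\cap R|\le\lceil|R|/K\rceil$. Singletons are never refused, so the run ends with a cover.

Number the rows in reverse order of being covered, so that $R$ is always an initial segment. The $K$ residue classes modulo $K$ have $d$ rows each, and none of them was refused. Take these classes and the accepted sets as the columns. All answers are then correct, and $Z_{\rm opt}\le K$.

Divide the cost of each selection equally among its newly covered rows. At the step that covers row $i$ we have $|R|\le i+d-1$, so that row receives at least $1/\lceil(i+d-1)/K\rceil$. Hence

$$Z_{\rm heu}\ge\sum_{i=d}^{dK}\frac1{\lceil i/K\rceil}\ge KH(d)-d.$$

Now let $K$ tend to infinity. $\blacksquare$

For the upper bound we use a theorem of Aronson, Dyer, Frieze and Suen [3]. In a graph, repeatedly match a uniformly random nonisolated vertex to a uniformly random neighbor, and delete both. There is an absolute constant $\varepsilon>0$ such that the expected size of the resulting matching is at least $1/2+\varepsilon$ times the maximum. We may take $\varepsilon\le1/6$.

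**Theorem 3.** *For unit costs and every $d\ge2$, some heuristic in Algorithm A has $\mathbf EZ_{\rm heu}\le(H(d)-\varepsilon)Z_{\rm opt}$ on all instances. Thus the best unit cost bound in the class lies between $H(d)-C$ and $H(d)-\varepsilon$.*

**Proof.** Always prefer a column with more uncovered rows. To rank columns with exactly two uncovered rows, draw two fresh random orders of the rows at each step. Rank such a column by whichever of its two rows comes earlier in the first order. Break ties by the place of its other row in the second order. Once no column has three or more uncovered rows, this carries out the matching procedure of [3].

Put $K=Z_{\rm opt}$. Let $u_k$ be the number of uncovered rows at the first moment when no column has more than $k$ of them. Then $u_k\le kK$. For $d\ge3$, the number of selections covering three or more new rows is

$$\sum_{k=3}^d\frac{u_k-u_{k-1}}k=\frac{u_d}d+\sum_{k=3}^{d-1}\frac{u_k}{k(k+1)}-\frac{u_2}3\le K\Big(H(d)-\frac56\Big)-\frac{u_2}3 .$$

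The last bound also holds for $d=2$, where it is nonnegative.

Assign each of the remaining $u_2$ rows to an optimal column that covers it. At least $u_2-K$ columns receive two rows, so there is a matching of at least that size. The expected number of further selections is at most $u_2-(1/2+\varepsilon)(u_2-K)$. Given $u_2$, the expected total is therefore at most

$$K\Big(H(d)-\frac13+\varepsilon\Big)+\Big(\frac16-\varepsilon\Big)u_2\le K(H(d)-\varepsilon).\qquad\blacksquare$$

## 3. Extensions of Algorithm A: combinations of heuristics

Ho [10] observed that his bad instances vary with the ranking function, and suggested that combining several functions might help on average. We consider the worst case of such a combination. Several heuristics in Algorithm A are run on the same instance, and the cheapest cover is kept. The runs may share random bits, but no run sees the selections of another.

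**Theorem 4.** *For every $d\ge2$ there is $\kappa>0$ such that the following holds for infinitely many $m$. Given any combination of at most $e^{\kappa m}$ separately run heuristics in Algorithm A, there is a unit cost instance with $m$ rows and column sums at most $d$ on which, with probability at least $1-e^{-\kappa m}$, every one of them has*

$$Z_{\rm heu}\ge(H(d)-C-1)Z_{\rm opt}.$$

**Proof.** We may assume that $d$ is large enough for the construction in Theorem 1. Take $\nu$ independent copies of that instance, each conditioned on $\Omega$, on disjoint sets of rows. Then $m=\nu dK/2$ and $Z_{\rm opt}\le\nu K$. We use a product argument for decision trees of the kind given by Nisan, Rudich and Saks [15].

Put $b=K\ln d$, $\mu=K(H(d)-C)$ and $\theta=4K/b^2$. For a history $\tau$ of questions and answers in one copy, let $\phi(\tau)$ be the largest value of $\mathbf E[e^{-\theta Y}\mid\tau]$ over all ways of continuing to a cover. Since $0\le Y\le b$, inequality (9) and Hoeffding's lemma give

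$$\phi(\emptyset)\le\exp(-\theta\mu+\theta^2b^2/8).$$

Fix a strategy on the union of the copies. A question meeting two copies is always refused, and every other question concerns a single copy. So the copies remain independent given their histories $\tau_1,\dots,\tau_\nu$. By the definition of $\phi$, no question increases $\prod_i\phi(\tau_i)$ in conditional expectation. At the end of the run this product is at least $e^{-\theta Z_{\rm heu}}$. Markov's inequality gives

$$\Pr\big(Z_{\rm heu}\le\nu(\mu-K)\big)\le\exp\big(\nu(-\theta K+\theta^2b^2/8)\big)=e^{-2\nu/\ln^2d}=e^{-2\kappa m},$$

where $\kappa=2/(dK\ln^2d)$.

Fix all random bits and take a union bound over the heuristics. The probability that some heuristic falls below the stated value is at most $e^{-\kappa m}$. Averaging over the random bits and then choosing an instance completes the proof. $\blacksquare$

## 4. Conclusion

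When the best ranked column is always selected and kept, randomness, memory and unlimited computation together improve the greedy bound by at most an absolute constant. For unit costs and $d\ge2$, a positive constant is in fact gained, and randomness is necessary to gain it.

Our constant $C$ is large, and we have not tried to reduce it. The hard instances have $O(d\ln^2d)$ rows, but their number of columns is at least exponential in $d$. The lower bounds do not apply to heuristics that inspect columns without selecting them, such as the row rules II.1 and II.2 of [10] or priority algorithms that discard columns. Nor do they apply when redundant columns are deleted at the end. We leave open whether $H(d)-O(1)$ remains a lower bound for all randomized priority algorithms.

## References

[1] S. Angelopoulos and A. Borodin, "Randomized priority algorithms", *Theoretical Computer Science* 411 (2010).

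[2] S. Angelopoulos and A. Borodin, "The power of priority algorithms for facility location and set cover", *Algorithmica* 40 (2004) 271–291.

[3] J. Aronson, M. Dyer, A. Frieze and S. Suen, "Randomized greedy matching II", *Random Structures and Algorithms* 6 (1995) 55–73.

[4] A. Borodin, M. Nielsen and C. Rackoff, "(Incremental) priority algorithms", *Algorithmica* 37 (2003) 295–326.

[5] V. Chvátal, "A greedy heuristic for the set-covering problem", *Mathematics of Operations Research* 4 (1979) 233–235.

[6] R. Duh and M. Fürer, "Approximation of k-set cover by semi-local optimization", *Proceedings of the 29th ACM Symposium on Theory of Computing* (1997) 256–264.

[7] U. Feige, "A threshold of ln n for approximating set cover", *Journal of the ACM* 45 (1998) 634–652.

[8] A. Gupta, E. Lee and J. Li, "A local search-based approach for set covering", arXiv:2211.04444 (2022).

[9] R. Hassin and A. Levin, "A better-than-greedy approximation algorithm for the minimum set cover problem", *SIAM Journal on Computing* 35 (2005) 189–200.

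[10] A.C. Ho, "Worst case analysis of a class of set covering heuristics", *Mathematical Programming* 23 (1982) 170–180.

[11] D.S. Johnson, "Approximation algorithms for combinatorial problems", *Journal of Computer and System Sciences* 9 (1974) 256–278.

[12] R. Karp, E. Upfal and A. Wigderson, "The complexity of parallel search", *Journal of Computer and System Sciences* 36 (1988) 225–253.

[13] L. Lovász, "On the ratio of optimal integral and fractional covers", *Discrete Mathematics* 13 (1975) 383–390.

[14] C. McDiarmid, "On the method of bounded differences", in: *Surveys in Combinatorics* (Cambridge University Press, 1989) 148–188.

[15] N. Nisan, S. Rudich and M. Saks, "Products and help bits in decision trees", *SIAM Journal on Computing* 28 (1999) 1035–1050.

[16] P. Slavík, "A tight analysis of the greedy algorithm for set cover", *Journal of Algorithms* 25 (1997) 237–254.

[17] L. Trevisan, "Non-approximability results for optimization problems on bounded degree instances", *Proceedings of the 33rd ACM Symposium on Theory of Computing* (2001) 453–461.

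[18] A.C. Yao, "Probabilistic computations: toward a unified measure of complexity", *Proceedings of the 18th IEEE Symposium on Foundations of Computer Science* (1977) 222–227.
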